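# Below 1/ε²: A Phase Transition in the Training Cost of Configuration Selection in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ABC algorithm of Huang, Wang, Ding and Chaudhuri trains on random subsamples to pick, out of $n$ machine learning configurations, one whose test accuracy is within $\epsilon$ of the best. We ask how little training this task needs. In our model, each learner is a black box that maximizes weighted training accuracy over an unknown hypothesis space of fixed packing dimension $d$. Training on $s$ records costs $s^\alpha$, and only training is charged. Every method that trains on uniform subsamples pays at least $n\epsilon^{-2\alpha+o(1)}$ in the worst case. For large datasets we give an algorithm that, up to polylogarithmic factors, pays

$$n\,\epsilon^{-\alpha(2-2/q)},\qquad q=\max\{d/\alpha+2,\ d+1\}.$$

We prove that this exponent is optimal whenever $2\alpha(d-1)\le d(d+1)$, which includes every integer $d\ge1$ when $\alpha\le3$.

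## 1 Introduction

Training every candidate configuration on a large dataset is expensive. Huang et al. (2019) proposed ABC to avoid doing so. It trains on random subsamples of growing size, maintains a confidence interval for each configuration, and discards those that cannot win. Its upper confidence bound rests on a *fitness* condition: on any dataset, the hypothesis trained on that dataset is at least as accurate as one trained elsewhere. Its scheduler aims to minimize the total training time, and its step size is tuned for training time $s^\alpha$.

That analysis compares ABC with the best schedule for the same confidence intervals. We compare it with all selection algorithms for fit learners. Once some hypotheses have been trained, their mistakes can guide the choice of the next training set. This raises two questions. *(a)* Can such choices beat the sample size $1/\epsilon^2$ when the hypothesis space is unknown? *(b)* If so, how far?

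Two costs decide the answer. One is the cost of discovering the hypothesis space with many small training runs. The other is the cost of one large run that separates the best hypothesis from its rivals. For $d\ge2$, the obstacle to making that run smaller changes at $\alpha=d/(d-1)$.

Our results, all in the model of Section 2, are as follows.

- No confidence interval or scheduler brings uniform subsampling below cost $n\epsilon^{-2\alpha+o(1)}$, even at VC dimension 1 (Theorem 1).
- For every fixed $d$ and $\alpha$, adaptively chosen training sets achieve the smaller exponent $\alpha(2-2/q)$ (Theorem 4). For linear training time this is $2-2/(d+2)$.
- If $2\alpha(d-1)\le d(d+1)$, no algorithm achieves a smaller exponent over spaces of packing dimension $d$ (Theorem 5).

## 2 Problem Formulation

**Notions and Notations.** A dataset $\mathcal D$ of $N$ labeled records is split uniformly at random into halves $\mathcal D_{tr}$ and $\mathcal D_{te}$. Configuration $C_i$ has a hypothesis space $\mathcal H_i$. We identify a hypothesis with the function $h:\mathcal D\to\{0,1\}$ that equals 1 on the records it classifies correctly.

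A *probe* of size $s\ge1$ consists of $s$ distinct records with their true labels and integer weights in $[1,N^2]$. It costs $s^\alpha$, where $\alpha>0$ is fixed. The learner answers with a member of $\mathcal H_i$ of maximum weighted accuracy, breaking ties arbitrarily. This is the fitness condition with weights read as repetitions, since a learner is fit exactly when it maximizes accuracy over its own possible outputs.

The *real test accuracy* $\mathcal A_i$ is the accuracy on $\mathcal D_{te}$ of the hypothesis trained on all of $\mathcal D_{tr}$. Huang et al. also assume *exploitativeness*: no hypothesis trained on a subsample has higher test accuracy. Our algorithm does not need this, and our main lower bound holds in spite of it.

Let $d\ge1$ be an integer. A space has *(packing) dimension $d$ with constant $B$* if, for all $r\in(0,1]$, every subfamily whose members pairwise differ on more than $rN$ records has at most $Br^{-d}$ members. Such a space has at most $B(2N)^d$ members. A class of VC dimension $d$ has dimension $d$ with $B=e(d+1)(2e)^d$ (Haussler 1995).

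**Problem Definition.** The algorithm knows $d$ and $B$, but sees the spaces only through probes. It may evaluate any returned hypothesis on any record. As in the scheduling problem of Huang et al., only probes are charged.

**Problem 1.** *Given $n$ configurations of dimension $d$, output $i'$ with $\mathcal A_{i'}\ge\max_i\mathcal A_i-\epsilon$, with probability at least $1-\delta$ over the split and the algorithm's coins. Minimize the budget, that is, the worst-case total cost of the probes.*

Throughout, $0<\epsilon,\delta<1$ and

$$q=\max\{d/\alpha+2,\ d+1\},\qquad \gamma=\epsilon^{2/q},\qquad s_0=\gamma/\epsilon^2=\gamma^{1-q}=\epsilon^{-(2-2/q)}.\tag{1}$$

Our target is the budget $ns_0^\alpha$. The notation $\tilde O$ hides constants and powers of $\ln(N/\delta)$ that depend only on $d,B,\alpha$.

## 3 Catalogue-based Framework

We first record why the sampling itself has to change. Call an algorithm *uniform* if its $j$-th probe of each configuration is an unweighted prefix of a uniformly random ordering of $\mathcal D_{tr}$, drawn in advance. The orderings may be independent or identical, and the prefix lengths may be chosen adaptively. This covers ABC with any confidence interval and any scheduler.

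**Theorem 1 (Uniform Sampling).** *Fix $\alpha,\zeta>0$. Let $\epsilon$ be sufficiently small, $2\le n\le2^{1/\epsilon}$ and $N=2\lceil\epsilon^{-4}\rceil$. Every uniform algorithm with budget $n\epsilon^{-2\alpha+\zeta}$ fails with probability more than $1/3$ on some instance whose spaces have VC dimension 1.*

The proof is in the Appendix.

**Overview.** We use small probes to build a *catalogue* $F$ that contains a hypothesis close to every nearly optimal one. We then choose a weighted sample on which each member of $F$ has exactly its full-data accuracy. A good hypothesis now suffers sampling noise only on the $\gamma$ fraction of records where it differs from the catalogue. Hence about $\gamma/\epsilon^2$ records suffice.

**Detailed Algorithm.** Put $\Lambda=\lceil C_0\ln(N/\delta)\rceil$, where $C_0$ is sufficiently large in terms of $d$ and $B$.

> **Algorithm 1.** For each configuration $C_i$:
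> 1. Build $F$ with the Explorer (Section 4).
> 2. Compute weights $w$ with the Balancer (Section 5), using $\kappa=\epsilon/(40\Lambda\sqrt\gamma)$.
> 3. Probe with weights $\lfloor N^2w_x\rfloor$, omitting zeros, and call the answer $\hat h_i$.
>
> Return the configuration whose $\hat h_i$ is most accurate on $\mathcal D_{tr}$.

In the next two sections we fix the split and one space $\mathcal H$. Let $\mu$ denote the average over $\mathcal D_{tr}$, and write

$$\mu^*=\max_{h\in\mathcal H}\mu(h),\qquad \Delta(h)=\mu^*-\mu(h),\qquad \rho(h,f)=\mu(|h-f|).$$

Also let $\rho(h,F)=\min_{f\in F}\rho(h,f)$. A subfamily with pairwise $\rho$-distances above $r$ has at most $B(2/r)^d$ members.

## 4 Explorer

A small sample that slightly favors the records $h$ gets right makes the learner return something near $h$. We cannot draw such a sample directly, because $h$ is unknown. Instead we grow a population of samples and replicate those with high training accuracy. One population then serves all good $h$ at once.

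Set $\theta=1/\Lambda$ and $W=50\Lambda^3$. For $f:\mathcal D_{tr}\to\{0,1\}$, let $P_f$ be the distribution on $\mathcal D_{tr}$ whose density with respect to the uniform distribution is

$$p_f(x)=(1+\theta)^{f(x)}/Z_f,\qquad Z_f=1+\theta\mu(f).$$

For a sequence $S$ of records, let $f(S)$ be the sum of $f$ over $S$ and $p_f(S)$ the product of $p_f$ over $S$. Define

$$G(S)=\max_{g\in\mathcal H}(1+\theta)^{g(S)}.$$

One probe on $S$, with multiplicities as weights, reveals a maximizer $g_S$ and hence $G(S)$. For the empty sequence take $g_S=0$ and $G(S)=1$.

Let $t_0=0$ and $t_{j+1}=t_j+\max\{1,\lfloor t_j/(50\Lambda)\rfloor\}$. Let $J$ be the first index with $t_J\ge W/\gamma$, so $t_J\le2W/\gamma$. Put $K=B(2t_J)^d$ and $M=\lceil1000J^2K\rceil$. We assume $t_J\le N$ here and treat the other case in Theorem 4. Then all probes are legal and $J=O(\Lambda^2)$.

> **Explorer.** A *particle* is a pair $(S,\omega)$. Generation 0 is the empty sequence with $\omega=1$. For $j=0,\dots,J-1$, let $\Omega_j$ be the total weight of generation $j$, and create the $M$ particles of generation $j+1$ independently:
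> 1. Choose a particle $(S,\omega)$ of generation $j$ with probability $\omega/\Omega_j$.
> 2. Draw a sequence $S'$ of $t_{j+1}-t_j$ independent records from $P_{g_S}$.
> 3. Probe the concatenation $SS'$, and give it the weight $\dfrac{\Omega_j}{M}\cdot\dfrac{G(SS')}{G(S)\,p_{g_S}(S')}$.
>
> Run this process $\Lambda$ times, and let $F$ consist of all answers.

**Theorem 2 (Catalogue).** *If $t_J\le N$, the Explorer makes $\tilde O(\gamma^{-d})$ probes, each of size $\tilde O(1/\gamma)$. With probability at least $1-\delta/4$, every $h\in\mathcal H$ satisfies*

$$\rho(h,F)\le\max\{\gamma,\ 100\Lambda^2\Delta(h)\}.$$

*Proof.* There are $\Lambda JM$ probes, each of size at most $t_J$. By induction on $j$, every function $\psi$ satisfies

$$\mathbb E\sum_{(S,\omega)\text{ in generation }j}\omega\,\psi(S)=\mathbb E_{S\text{ uniform},\,|S|=t_j}\,[G(S)\psi(S)].\tag{2}$$

*Step 1: the total weight.* Take a maximal subfamily of $\mathcal H$ with pairwise distances above $1/t_J$. It has at most $K$ members. Assign each $g\in\mathcal H$ to a member $f$ within distance $1/t_J$, and let $X_g$ count the entries of $S$ where $g\ne f$.

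Under $t_j$ draws from $P_f$, the count $X_g$ is binomial with mean at most 2, so $\mathbb Ee^{X_g}\le e^4$. By Jensen's inequality, with the maximum taken over the $g$ assigned to $f$,

$$\mathbb E\max_g e^{\theta X_g}\le(|\mathcal H|e^4)^\theta\le e.$$

Since $(1+\theta)^{g(S)}\le Z_f^{t_j}p_f(S)e^{\theta X_g}$, summing over $f$ in (2) gives

$$\mathbb E\,\Omega_j\le eK(1+\theta\mu^*)^{t_j}.\tag{3}$$

*Step 2: samples from $P_h$ locate $h$.* Fix $h$, write $\Delta=\Delta(h)$, and let $j^*\le J$ be the last index with $t_{j^*}\theta\Delta\le1$. Note that $j^*\ge1$. Call a sequence of length $t_j$ *good* if, for each $1\le i\le j$, every maximizer on its prefix of length $t_i$ is within distance $W/t_i$ of $h$.

Let $1\le t\le t_{j^*}$, and let $f\in\mathcal H$ have $\rho:=\rho(h,f)>W/t$. Then $\Delta\le\Lambda/t\le\theta\rho/100$. Put

$$a=\mu(h(1-f)),\qquad b=\mu(f(1-h)),\qquad u=\sqrt{1+\theta}.$$

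We have $a+b=\rho$, $b-a\le\Delta$ and $u-1\ge\theta/3$. Hence $ua-b\ge\theta\rho/7$, and

$$\mathbb E_{P_h}u^{f(x)-h(x)}=1-\frac{(u-1)(ua-b)}{Z_h}\le1-\frac{\theta^2\rho}{42}.$$

By Markov's inequality, $t$ draws from $P_h$ give $f(S)\ge h(S)$ with probability at most $e^{-t\theta^2\rho/42}\le e^{-\Lambda}$. So $t_{j^*}$ draws fail to be good with probability at most $J|\mathcal H|e^{-\Lambda}\le1/4$.

*Step 3: a good particle survives.* Define

$$\phi(S)=\mathbf 1[S\text{ is good}]\,\frac{p_h(S)}{G(S)}\le Z_h^{-|S|},$$

and let $Y_j$ be the sum of $\omega\phi(S)$ over generation $j$. Then $Y_0=1$. By (2), $\mathbb EY_j$ is the probability that $t_j$ draws from $P_h$ are good.

For $j<j^*$, define $Y'_{j+1}\ge Y_{j+1}$ in the same way as $Y_{j+1}$, but require only the parent to be good. Given generation $j$, it is a sum of $M$ independent copies of

$$\frac{\Omega_j}{M}\,\phi(S)\,\frac{p_h(S')}{p_{g_S}(S')},$$

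so its conditional mean is $Y_j$.

For a single draw from $P_g$, the ratio $p_h/p_g=(Z_g/Z_h)(1+\theta)^{h-g}$ has mean 1. Its variance is at most $(1+\theta)^3\theta^2\rho(h,g)\le2\theta^2\rho(h,g)$. If $S$ is good, our step sizes ensure $|S'|\,\theta^2\rho(h,g_S)\le1$. The ratio for the whole of $S'$ therefore has second moment at most $e^2$, and

$$\operatorname{Var}(Y'_{j+1}\mid\text{generation }j)\le e^2Z_h^{-t_j}\,\Omega_jY_j/M.$$

Also $((1+\theta\mu^*)/Z_h)^{t_j}\le e^{t_j\theta\Delta}\le e$. By Cauchy–Schwarz and (3),

$$\mathbb E|Y'_{j+1}-Y_j|\le e^2\sqrt{K/M}\le\frac1{4J}.$$

The terms $\mathbb E|Y'_{j+1}-Y_{j+1}|=\mathbb EY_j-\mathbb EY_{j+1}$ sum to at most $1/4$ by Step 2. Thus $\mathbb E|Y_{j^*}-1|\le1/2$, and $Y_{j^*}>0$ with probability at least $1/2$.

In that case some answer lies within $W/t_{j^*}$ of $h$. If $j^*=J$, this distance is at most $\gamma$. Otherwise $2t_{j^*}\ge t_{j^*+1}>\Lambda/\Delta$, and it is at most $100\Lambda^2\Delta$. The probability that all $\Lambda$ runs fail for some $h$ is at most $|\mathcal H|2^{-\Lambda}\le\delta/4$. ∎

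## 5 Balancer

We now thin $\mathcal D_{tr}$ while preserving the accuracy of every member of $F$. The thinning must also behave like random noise for hypotheses we have never seen. We use the Gaussian projection of Rothvoss (2014), which has both properties.

Write $w(f)=\sum_xw_xf(x)$, and put $m_0=\max\{8(|F|+1),\ 125^2\Lambda/\kappa^2\}$.

> **Balancer.** Start with the uniform probability vector $w$ on $\mathcal D_{tr}$. While its support has size $m>m_0$:
> 1. Let $I$ be the $\lceil m/2\rceil$ lightest records of the support. Let $Q$ be the set of $\xi\in[-1,1]^I$ with $\sum_{x\in I}w_x\xi_xf(x)=0$ for all $f\in F\cup\{1\}$.
> 2. Draw a standard Gaussian $z\in\mathbb R^I$, and let $\xi$ be the point of $Q$ nearest to $8z$. Redraw until at least half of the coordinates of $\xi$ are $\pm1$.
> 3. Negate $\xi$ if necessary, so that at least $|I|/4$ coordinates equal $-1$. Replace $w_x$ by $w_x(1+\xi_x)$ for $x\in I$.

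**Theorem 3 (Balance).** *For nonempty $F\subseteq\mathcal H$, the Balancer returns a probability vector on at most $m_0$ records. With probability at least $1-\delta/4$, every $h\in\mathcal H$ satisfies*

$$|w(h)-\mu(h)|\le2\kappa\big(\sqrt{\rho(h,F)}+\kappa\big).$$

*Proof.* Let $k$ be the dimension of the face of $Q$ that contains $\xi$ in its relative interior. Almost everywhere, the Jacobian of the nearest-point map is the orthogonal projection onto the directions of this face. Gaussian integration by parts, as in Meyer and Woodroofe (2000), gives

$$8\,\mathbb Ek=\mathbb E\langle z,\xi\rangle\le\mathbb E\|z\|_1\le|I|.$$

So $k\le|I|/4$ with probability at least $1/2$. At most $k+|F|+1$ coordinates lie strictly inside $(-1,1)$, and $|F|+1\le|I|/4$. Hence each draw is accepted with probability at least $1/2$. Each round removes at least $m/8$ records, and it preserves the total weight and every $w(f)$ with $f\in F$.

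Since $Q=-Q$, for any vector $a$ the map $z\mapsto\langle a,\xi\rangle$ is odd. It is also $8\|a\|_2$-Lipschitz. By Gaussian concentration, the accepted draw satisfies $|\langle a,\xi\rangle|\le8\|a\|_2\sqrt{2\Lambda}$, except with probability $4e^{-\Lambda}$.

Fix $h$ and a nearest $f\in F$, and let $y=w(|h-f|)$ at the start of a round. Weights in $I$ are at most $2/m$. Therefore, except with probability $8e^{-\Lambda}$, both $w(h-f)$ and $y$ change by at most $16\sqrt{\Lambda y/m}$ in this round. With probability at least $1-\delta/4$, this holds for all $h$ and all rounds.

On that event, $\sqrt y$ grows by at most $8\sqrt{\Lambda/m}$ per round, and

$$\sum_{\text{rounds}}8\sqrt{\Lambda/m}\le\frac{8\sqrt{\Lambda/m_0}}{1-\sqrt{7/8}}\le\kappa.$$

So $\sqrt y\le\sqrt{\rho(h,f)}+\kappa$ throughout, and $w(h-f)$ changes by at most $2\kappa(\sqrt{\rho(h,f)}+\kappa)$ in total. Since $w(f)=\mu(f)$, the claim follows. ∎

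### 5.1 Correctness of Algorithm 1

**Theorem 4 (Upper Bound).** *Fix $d,B$ and $\alpha>0$. There is a constant $C$ such that, whenever $N\ge C\epsilon^{-2}\ln(2n/(\epsilon\delta))$, Problem 1 can be solved with budget $\tilde O(ns_0^\alpha)$.*

*Proof.* If $t_J>N$, train every configuration on all of $\mathcal D_{tr}$. This is within budget, because $t_J=\tilde O(1/\gamma)$ and $1/\gamma\le s_0$. Otherwise run Algorithm 1.

The Explorer costs $\tilde O(\gamma^{-d-\alpha})$ per configuration, and $\gamma^{-d-\alpha}\le s_0^\alpha$ because $q\ge d/\alpha+2$. The last probe has size $\tilde O(\gamma^{-d}+s_0)$, and $\gamma^{-d}\le s_0$ because $q\ge d+1$. This proves the budget.

For correctness, apply Theorems 2 and 3 only to the configuration with the largest $\mu^*$. Let $h^*$ attain $\mu^*$, let $\hat h$ be the last answer, and put $\Delta=\Delta(\hat h)$. Allowing for rounding, $w(\hat h)\ge w(h^*)-1/N$. So with probability at least $1-\delta/2$,

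$$\Delta\le\frac1N+2\kappa(\sqrt\gamma+\kappa)+2\kappa(\sqrt\gamma+10\Lambda\sqrt\Delta+\kappa).$$

Using $20\kappa\Lambda\sqrt\Delta\le\Delta/2+200\kappa^2\Lambda^2$ and $\gamma\ge\epsilon$, we get

$$\Delta\le\frac2N+8\kappa\sqrt\gamma+408\kappa^2\Lambda^2\le\frac\epsilon2.$$

Hence the returned configuration has $\mu^*$ within $\epsilon/2$ of the largest.

Finally, apply Hoeffding's inequality for sampling without replacement. The training and test accuracies of every hypothesis in every space differ by at most $\epsilon/4$, except with probability $2nB(2N)^de^{-N\epsilon^2/64}\le\delta/2$. Then each $\mathcal A_i$ is within $\epsilon/4$ of the corresponding $\mu^*$, and the total loss is at most $\epsilon$. ∎

## 6 Lower Bound

**Theorem 5 (Lower Bound).** *Fix $\zeta>0$, an integer $d\ge1$, and $\alpha>0$ with $2\alpha(d-1)\le d(d+1)$. Let $\epsilon$ be sufficiently small, $2\le n\le2^{1/\epsilon}$ and $N=2\lceil\epsilon^{-4}\rceil$. For every randomized algorithm with budget $\epsilon^\zeta ns_0^\alpha$, there is an instance of dimension $d$ with $B=2\cdot8^d$ on which, with probability more than $1/3$, exploitativeness holds and the output is wrong.*

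The idea is to hide one slightly better hypothesis among the leaves of a random tree. Small probes find it hardly sooner than they find any other leaf. Each larger probe size is defeated by its own level of the tree, whose noise masks the advantage. In this section, $o(1)$ refers to $\epsilon\to0$.

**Construction.** Put $\eta=\zeta/(d+3)$ and $R=\epsilon^{-\eta}$. Choose densities $\gamma=\gamma_1>\dots>\gamma_k$ as follows.

- *Case A: $q=d/\alpha+2$.* Take $k=1$.
- *Case B: $q=d+1>d/\alpha+2$.* Take a geometric sequence with $k=\lceil1/\eta\rceil+1$ and $\gamma_k=10\epsilon$. Its ratio lies in $[\epsilon^\eta,1/2]$. Here $d\ge2$, so the assumption on $\alpha$ implies $\alpha\le d+1$.

Let $K_i$ be the largest power of two not exceeding $\gamma_i^{-d}$. Take a rooted tree with $K_i$ nodes at level $i$, in which nodes of the same level have equally many children. Put

$$p=1-\prod_i(1-\gamma_i)\le2\gamma,\qquad \epsilon'=\frac{4\epsilon}{\prod_{i<k}(1-\gamma_i)}\le5\epsilon,\qquad m=\Big\lfloor\frac1{2\gamma}\Big\rfloor.$$

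A *random set of density $a$* contains each record of $\mathcal D$ independently with probability $a$. Independently for each configuration, we generate the following hypotheses.

- *Leaves.* Every node $v$ at level $i\ge1$ gets a random set $E_v$ of density $\gamma_i$. For a leaf $\ell$, the hypothesis $f_\ell$ errs on the union of the sets along its path. Its error rate is $p$.
- *Improved leaves.* The hypothesis $h_\ell$ is defined like $f_\ell$, with $E_\ell$ replaced by an independent random set $E'_\ell$ of density $\gamma_k-\epsilon'$. Its error rate is $p-4\epsilon$.
- *An anchor.* It errs on a random set of density $p-2\epsilon$.
- *Decoys.* Each record is assigned to one of $m$ blocks uniformly at random. For each block, one decoy errs on exactly that block. Its error rate is $1/m\in[p,3\gamma]$.

The *null space* consists of the decoys, the anchor and all $f_\ell$. Ties are broken by a fixed order with the decoys first. The *planted instance* picks a uniformly random configuration $c$ and leaf $\ell$, and there replaces $f_\ell$ by $h_\ell$, which gets the lowest priority. All other configurations keep their null spaces.

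A probe of size less than $m$ misses a block, so a decoy answers it. We also have

$$m^\alpha K_k=\Omega(s_0^\alpha).\tag{4}$$

In Case A, both sides have order $\gamma^{-\alpha-d}$. In Case B, the left side has order $\gamma^{-\alpha-d(d+1)/2}$ and $s_0^\alpha=\gamma^{-d\alpha}$, so (4) is our assumption on $\alpha$.

**Lemma 1 (Validity).** *With probability $1-o(1)$, the planted instance has dimension $d$ with $B=2\cdot8^d$, exploitativeness holds, and $c$ is the only correct output.*

*Proof.* There are $n\epsilon^{-O(1)}$ node sets and error sets. By Hoeffding's inequality, with probability $1-o(1)$ each has density within $\epsilon/4$ of its expectation on both halves. Then the best hypothesis on both halves is $h_\ell$ in configuration $c$, and the anchor elsewhere. This gives exploitativeness and a lead of at least $3\epsilon/2$ for $c$.

Any two hypotheses differ on at most $8\gamma N$ records, which settles radii $r\ge8\gamma$. Otherwise take the last $i$ with $r<8\gamma_i$. If $i<k$, two leaves below the same level-$i$ node differ on at most $8\gamma_{i+1}N\le rN$ records. So, whether or not $i<k$, a subfamily separated by more than $rN$ has at most $K_i+m+1\le2\gamma_i^{-d}\le2(8/r)^d$ members. ∎

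**Lemma 2 (Likelihood Ratio).** *Let $0\le b\le5\epsilon\le a\le1/2$ and $s\le a/\epsilon^2$. Let $P$ and $P'$ be the laws of random sets of densities $a$ and $a-b$, and let $L$ be the likelihood ratio of $P'$ to $P$ on $s$ fixed records. Then every event $V$ satisfies*

$$\mathbb E_P[L\mathbf 1_V]\le R\,P(V)+\nu,$$

*where $\nu=\nu(\epsilon)$ tends to zero faster than any power of $\epsilon$.*

*Proof.* On one record the ratio is $1+Y$, with $\mathbb EY=0$, $|Y|\le1$ and $\mathbb EY^2\le2b^2/a$. For each integer $r\ge2$,

$$\mathbb EL^r\le(1+2^{r+1}b^2/a)^s\le\exp(25\cdot2^{r+1}).$$

Hence $\mathbb E[L\mathbf 1_{L>R}]\le\exp(25\cdot2^{r+1})\,\epsilon^{\eta(r-1)}$. Let $\nu$ be the infimum of these bounds over $r$. ∎

The next lemma handles large probes, even if the algorithm knows the entire null space. Call a tree *regular* if, for every level $i$ and every probe of size $s\le\gamma_i/\epsilon^2$, at most an $R^2s/K_i$ fraction of its improved leaves are strictly better on that probe than all of its leaves.

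**Lemma 3 (Regularity).** *A tree is regular with probability $1-o(1)$.*

*Proof.* Fix $i$, a probe of size $s\le\gamma_i/\epsilon^2$, and an integer $\tau\in[0,N^3]$. Condition on the sets at levels less than $i$. For a level-$i$ node $v$, let $A_v$ be the fraction of leaves $\ell$ below $v$ for which $f_\ell$ has weighted error less than $\tau$. Define $A'_v$ likewise with $h_\ell$. The pairs $(A_v,A'_v)\in[0,1]^2$ are independent.

On the conditioned sets along their path, both $f_\ell$ and $h_\ell$ err. On each other record, $f_\ell$ errs independently with a probability $a\in[\gamma_i,1/2]$, and $h_\ell$ errs with a probability smaller by at most $5\epsilon$. Lemma 2 therefore gives

$$\sum_v\mathbb EA'_v\le R\sum_v\mathbb EA_v+K_i\nu.$$

Put $\lambda=9s\ln N$. If $\sum_v\mathbb EA_v\ge\lambda$, then all $A_v$ vanish with probability at most $\prod_v(1-\mathbb EA_v)\le e^{-\lambda}$. Otherwise $\sum_v\mathbb EA'_v\le2R\lambda$, and

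$$\Pr\Big[\sum_vA'_v\ge5R\lambda\Big]\le e^{2(e-1)R\lambda-5R\lambda}\le e^{-\lambda}.$$

In either case, the probability that all $A_v$ vanish while $\sum_vA'_v\ge5R\lambda$ is at most $N^{-9s}$.

For each $i$ and $s$ there are at most $N^{7s}$ choices of the probe and $\tau$. So with probability $1-o(1)$, this event occurs for none of them. Now take $\tau$ to be the least weighted error of a leaf, and note that $5R\lambda\le R^2s$. ∎

Call a probe *small* if its size is at most $\gamma_k/\epsilon^2$, and *large* otherwise. For a regular tree and a large probe of size $s$, the fraction of improved leaves that beat all leaves is at most

$$2R^{d+2}(s/s_0)^\alpha.\tag{5}$$

This is trivial if $s>s_0$, which covers Case A. In Case B with $s\le s_0$, choose $i$ with $\gamma_{i+1}<s\epsilon^2\le\gamma_i$. Then $1/K_i\le2(Rs\epsilon^2)^d$, so the fraction is at most

$$2R^{d+2}s^{d+1}\epsilon^{2d}=2R^{d+2}(s/s_0)^{d+1}.$$

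Since $\alpha\le d+1$, this proves (5).

*Proof of Theorem 5.* We may assume that the algorithm respects its budget on every input, by stopping it otherwise. Using the same split and coins, compare three runs:

- The *null run* uses all the null spaces. It is independent of $(c,\ell)$.
- The *deleted run* removes $f_\ell$ from configuration $c$. It does not depend on $E_\ell$ or $E'_\ell$.
- The *planted run* uses the planted instance.

We bound four events.

*Event 1: the null run receives $f_\ell$ from configuration $c$.* Each probe answered by a leaf costs at least $m^\alpha$. By (4), this event has probability

$$\pi\le\frac{\epsilon^\zeta ns_0^\alpha}{m^\alpha\, nK_k}=O(\epsilon^\zeta).$$

*Event 2: the null run probes $c$ more than $s_0^\alpha$ times.* Each probe costs at least 1, so the probability is at most $\epsilon^\zeta$.

*Event 3: $h_\ell$ is strictly better than the answer to some large probe of $c$ in the null run.* The tree of $c$ is irregular with probability $o(1)$. Now condition on all trees and on the null run, sum (5) over the large probes of regular trees, and divide by $n$. The event has probability at most $o(1)+2R^{d+2}\epsilon^\zeta=o(1)$.

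*Event 4: $h_\ell$ is strictly better than the answer to some small probe among the first $s_0^\alpha$ probes of $c$ in the deleted run.* Condition on everything except $E_\ell$ and $E'_\ell$, and denote their laws by $P$ and $P'$. Let $S_j$ be the set of records in the $j$-th of these small probes. Let $U_j$ be the family of sets $E$ which, placed at leaf $\ell$, would strictly beat the answer to that probe. Each $U_j$ depends only on $E\cap S_j$. It is closed under taking subsets, because the weights are positive.

The probes together may cover too many records for Lemma 2, so we change the measure one probe at a time. Put $V_j=U_j\setminus\bigcup_{i<j}U_i$. Once $E\cap S_j$ is fixed, $V_j$ is an increasing event in the remaining records. Raising their density from $\gamma_k-\epsilon'$ to $\gamma_k$ can only make it more likely. With $L_j$ the likelihood ratio on $S_j$, we get

$$P'(V_j)\le\mathbb E_P[L_j\mathbf 1_{V_j}]\le R\,P(V_j)+\nu.$$

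The $V_j$ are disjoint, so $P'(\bigcup_jU_j)\le R\,P(\bigcup_jU_j)+s_0^\alpha\nu$.

The null and deleted runs coincide until the former receives $f_\ell$. Hence $E_\ell\in\bigcup_jU_j$ implies Event 1. Averaging, Event 4 has probability at most $R\pi+s_0^\alpha\nu=o(1)$.

If none of the four events occurs, the null and deleted runs coincide, and $h_\ell$ beats none of their answers. The planted run then coincides with them too. The null run outputs $c$ with probability at most $1/n$, so the planted run does so with probability at most $1/2+o(1)$. Lemma 1 and averaging over the instance complete the proof. ∎

**Discussion.** Some restriction on $\alpha$ is necessary. Running only the Explorer, with $\epsilon/2$ in place of $\gamma$, already finds a hypothesis with $\Delta\le\epsilon/2$. This solves Problem 1 with budget $\tilde O(n\epsilon^{-d-\alpha})$, whose exponent is smaller than that of $ns_0^\alpha$ once $\alpha(d-1)>d(d+1)$. So for $d\ge2$, the range of $\alpha$ in Theorem 5 cannot be enlarged by more than a factor of two.

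## 7 Related Work

**Configuration Selection.** Progressive sampling (Provost, Jensen and Oates 1999), DAUB (Sabharwal, Samulowitz and Tesauro 2016) and ABC decide how many random records each learner receives. Theorems 1 and 4 show that, in our model, deciding which records it receives saves a power of $1/\epsilon$.

**Coresets and Data Selection.** A known set system of VC dimension $d$ has $\epsilon$-approximations of size about $\epsilon^{-2d/(d+1)}$ (Matoušek, Welzl and Wernisch 1993). This equals our $s_0$ when $q=d+1$. Karnin and Liberty (2019) apply discrepancy to learning, and Csikós and Mustafa (2022) give fast constructions from membership access to the sets. Hanneke et al. (2025) study the best small training set for a given empirical risk minimizer, without charging for finding it. Balancing a sample on auxiliary variables is classical (Deville and Tillé 2004). Our setting differs in that the set system must itself be discovered by paid training. Our lower bound also covers many adaptive probes, none of which need be an $\epsilon$-approximation.

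**Learning from an Oracle.** Høgsgaard (2025) learns from calls of size $O(d)$, for realizable data and with a majority vote as output. Hopkins et al. (2024) build a cover of a class by running a realizable learner on the possible labelings of a small sample. The Explorer has a similar purpose, but uses only true labels. Daskalakis and Golowich (2024) and Attias, Hanneke and Ramaswami (2025) study oracle access to unknown classes for other learning tasks. Okoroafor (2026) uses a random code in a black-box lower bound for multicalibration. These works do not give the exponent in (1).

**Particle Methods.** The Explorer is a sequential Monte Carlo method, and (2) is the usual unbiasedness identity (Del Moral 2004). Replicating promising particles goes back at least to Aldous and Vazirani (1994). The target $G$ is a variant of the normalized maximum likelihood distribution of Shtarkov (1987).

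## 8 Discussion and Conclusion

For fit learners of fixed packing dimension and training time $s^\alpha$ with $\alpha\le3$, we determined the exponent of $1/\epsilon$ in the training cost of approximate best configuration selection. It is strictly below the exponent of any method built on uniform subsampling.

The result concerns training cost only. Algorithm 1 evaluates many hypotheses on the whole training set and solves convex programs, so we make no claim about wall-clock time. It also needs a bound on the dimension, which ABC does not. The upper bound applies to all classes of VC dimension $d$, but we have not shown that the hard instances can have VC dimension exactly $d$. The optimal exponent for larger $\alpha$, and for probes that may alter labels, remains open.

## Appendix: Proof of Theorem 1

Let $k=\lceil\ln^2(1/\epsilon)\rceil$ and $s_1=(k^2\epsilon)^{-2}$. Assign each record independently to one of $k$ groups, uniformly. Let $h^*$ be correct on each record independently, with probability $1/2+k\epsilon$. Let $f_j$ be $h^*$ with its predictions reversed on group $j$. With probability $1-o(1)$, $h^*$ beats every $f_j$ by more than $\epsilon$ on both halves, since the expected gap is $2\epsilon$.

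Every configuration contains $f_1,\dots,f_k$. One uniformly random configuration $c$ also contains $h^*$, with the lowest priority. The $f_j$ differ from $h^*$ on disjoint sets, so all spaces have VC dimension 1.

Consider a fixed prefix length $s\le s_1$ of one ordering. Given the groups of its records, the $k$ events that $h^*$ strictly beats $f_j$ on this prefix are independent. Each requires a strict majority among at most $s$ coins of bias $k\epsilon$. By Pinsker's inequality, each has probability at most $1/2+O(k\epsilon\sqrt{s_1})\le2/3$. So $h^*$ is returned with probability at most $(2/3)^k$, which is smaller than any power of $\epsilon$. By a union bound, with probability $1-o(1)$ it wins on no prefix of length at most $s_1$ among the first $s_1^\alpha$ orderings of $c$.

Now run the algorithm with $h^*$ removed. This run is independent of $c$. It spends more than $s_1^\alpha$ on $c$ with probability at most $\epsilon^{-2\alpha+\zeta}/s_1^\alpha=o(1)$. Otherwise it makes at most $s_1^\alpha$ probes of $c$, each of size at most $s_1$. Hence the true run coincides with it with probability $1-o(1)$, and outputs $c$ with probability at most $1/n+o(1)\le1/2+o(1)$. Averaging over the instance proves the theorem. ∎
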